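# Renormalized Model Weights Estimate a Power of the Posterior in Ultra-high Dimensional Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic search methods such as SVEN keep a list of high probability models and renormalize the posterior over that list. We determine what the resulting inclusion probabilities estimate when many effects are weak and the posterior does not concentrate on one model. For the spike and slab model with independent Gaussian predictors, they are asymptotically the inclusion probabilities of a power of the posterior. The power depends on the regression problem only through the posterior entropy $H$. It equals $H/\log K$ for the $K\le e^H$ best models, so the reported log odds are inflated by this factor. Occam's window with cutoff $\varepsilon$ passes from almost all to almost none of the posterior mass when its size exceeds $\varepsilon^{-2}$. For a list of $M$ exact posterior draws, the bias is not monotone in $M$. It grows until $M=e^{H/8}$, amounts to doubling the log odds until $M=e^{5H/8}$, and vanishes at $M=e^{H}$. We also give the corresponding law for tempered draws and two finite sample results that hold for every design.

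## 1 Introduction

Genome wide association studies relate a trait to far more markers than there are individuals, and many of the associated markers have effects close to the limit of detection. No single model is then strongly supported. A Bayesian analysis expresses this uncertainty through marginal inclusion probabilities, but these are sums over a model space that cannot be enumerated.

The usual remedy is to sum over a list of good models, with weights proportional to their posterior probabilities. Madigan and Raftery (1994) proposed keeping the models within a fixed factor of the best one, a list known as Occam's window. Lists are also produced by Markov chain Monte Carlo (George and McCulloch, 1997), shotgun search (Hans et al., 2007; Shin et al., 2018) and sampling without replacement (Clyde et al., 2011). The SVEN method of Li, Dutta and Roy (2020) keeps the discovered models within a factor $e^{-16}$ of the best. Its inclusion probabilities, weighted average model and prediction intervals all use the renormalized weights.

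The theory in Li et al. (2020), like that of Narisetty and He (2014), concerns effects so strong that one model has posterior probability tending to one. Any list containing that model then gives the right answer. Less is known otherwise. Clyde and Ghosh (2012) explained through finite population sampling why renormalized estimators are biased. García-Donato and Martínez-Beneito (2011) compared them with exact enumeration and found large errors. To our knowledge, neither the limit of these estimators in high dimensions nor the required width of the window has been determined.

We answer both questions for the model of Li et al. (2020) with independent Gaussian predictors. The limits have closed forms in which the hyperparameters and the distribution of the effects enter through a single number.

The mechanisms have classical antecedents. Conditioning a product measure on an additive statistic tilts it exponentially (Csiszár, 1984), and powers of a distribution govern the ranking of its outcomes (Arikan, 1996). Our count of models and our logistic profile parallel those for partitions into distinct parts (Vershik, 1996). The first transition for sampled lists is analogous to freezing in the random energy model (Derrida, 1981) and to the sample size threshold for importance sampling (Chatterjee and Diaconis, 2018). What we add is a derivation of exact laws for a regression posterior with $p\gg n$ and unknown error variance.

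Section 2 introduces the model and measures its posterior uncertainty. Section 3 contains the main results, and Section 4 discusses their scope. Proofs are in the supplement, whose sections carry the prefix S.

## 2 Bayesian variable selection with weak effects

### 2.1 Model description

Let $X$ be obtained from an $n\times p$ matrix $Z$ by centering each column and scaling it to squared length $n$. Let $\tilde y$ be the centered response. A model $\gamma$ is viewed as either a binary vector or a set of variables.

Following Li et al. (2020), variables enter independently with prior probability $w$, included coefficients are $\mathcal N(0,\sigma^2/\lambda)$, and the intercept and $\sigma^2$ have prior density proportional to $1/\sigma^2$. The posterior on models is
$$
f(\gamma)\propto \lambda^{|\gamma|/2}|A_\gamma|^{-1/2}R_\gamma^{-(n-1)/2}\{w/(1-w)\}^{|\gamma|},\tag{1}
$$
where $A_\gamma=X_\gamma^\top X_\gamma+\lambda I$ and $R_\gamma=\|\tilde y\|^2-\tilde y^\top X_\gamma A_\gamma^{-1}X_\gamma^\top\tilde y$.

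The exact inclusion probability of variable $j$ and its estimate from a list $W$ are
$$
\pi_j=\sum_\gamma\gamma_jf(\gamma),\qquad \hat\pi_j=\sum_{\gamma\in W}\gamma_jf(\gamma)\Big/\sum_{\gamma\in W}f(\gamma).\tag{2}
$$
Let $\hat\gamma$ be a posterior mode and put $\Delta(\gamma)=\log\{f(\hat\gamma)/f(\gamma)\}$. Occam's window of width $L$, or cutoff $\varepsilon=e^{-L}$, is
$$
W_L=\{\gamma:\Delta(\gamma)\le L\}.
$$

For $\alpha>0$, let $f_\alpha$ be the distribution proportional to $f^\alpha$, with inclusion probabilities $\pi_j^{(\alpha)}$. The map that multiplies log odds by $\alpha$ is
$$
\Psi_\alpha(u)=u^\alpha/\{u^\alpha+(1-u)^\alpha\}.
$$

### 2.2 Posterior uncertainty

The penalty that (1) charges for an additional orthogonal variable is
$$
c=\log\{(1-w)/w\}+\tfrac12\log(1+n/\lambda).
$$
Let $t$ be the true model and $k=|t|$. We let $n,p\to\infty$ under the following conditions.

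**C1.** *The entries of $Z$ are independent $\mathcal N(0,1)$, $k/\log p\to\infty$ and $k(\log p)^5=o(n)$.*

**C2.** *$0<\lambda\le\sqrt n$, $c=O(\log p)$ and $c\ge(1+\delta)\log p$ for a fixed $\delta>0$.*

**C3.** *$y=\beta_01_n+X_t\beta_t+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\beta_j=\sigma\theta_j\sqrt{2c/n}$. The $\theta_j$, $j\in t$, are independent draws from a fixed bounded density $g$ with bounded support. This density is continuous at $\pm1$ and has $g(1)+g(-1)>0$. The variables $Z$, $\theta$ and $\epsilon$ are independent.*

**C4.** *The prior is restricted to $|\gamma|\le u_n$, where $k\le u_n=o(n/\log p)$.*

Condition C1 is the first simulation design of Li et al. (2020), with a growing number of effects. When $p\ge n$, C2 holds for their default $w=\sqrt n/p$ and $\lambda=n/p^2$. Condition C4 is a slightly stronger form of their bound on the model size.

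The essential difference is C3. Their identifiability condition keeps every effect far above the selection threshold $\sigma\sqrt{2c/n}$, whereas here the effects are spread across it. Define
$$
H=\frac{\pi^2k\{g(1)+g(-1)\}}{6c},\tag{3}
$$
which tends to infinity. The first result shows that $H$ is asymptotically the posterior entropy.

**Theorem 1.** *Under C1–C4, in probability,*
$$
-\frac1H\sum_\gamma f(\gamma)\log f(\gamma)\to1,\qquad -\frac1H\log f(\hat\gamma)\to\frac12,\qquad \frac1H\sum_j\pi_j(1-\pi_j)\to\frac3{\pi^2}.
$$
*Moreover, $\sum_j|\pi_j^{(\alpha)}-\Psi_\alpha(\pi_j)|=o_P(H)$ for every bounded sequence $\alpha\ge1$.*

*Proof.* See Section S2.

The total uncertainty about inclusion is therefore of order $H$. An error of $o_P(H)$, summed over all $p$ variables, is negligible in comparison.

## 3 Averaging over a list of models

### 3.1 The highest probability models

We first suppose that the search succeeds completely and returns exactly the best models.

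**Theorem 2.** *Assume C1–C4. Let $L=L_n$ be nonrandom, with $1\le L\le H/2$ and $(k\log p)^3=o(nL^2)$, and put*
$$
\alpha=\sqrt{H/(2L)}.
$$
*Let $W$ be either $W_L$ or the set of the $\lfloor\exp\sqrt{2HL}\rfloor$ most probable models.*

*(i) The size of the window and the mass of the list satisfy*
$$
\log|W_L|=\{1+o_P(1)\}\sqrt{2HL},\qquad \log f(W)=-\big(\sqrt{H/2}-\sqrt L\big)^2+o_P(H).
$$

*(ii) The estimates (2) satisfy $\sum_j|\hat\pi_j-\pi_j^{(\alpha)}|=o_P(H/\alpha)$ and*
$$
\sum_j\hat\pi_j(1-\hat\pi_j)=\frac{1+o_P(1)}{\alpha}\sum_j\pi_j(1-\pi_j).
$$

*(iii) If $\alpha$ is bounded and $(k\log p)^3=o(n)$, then $\max_j|\hat\pi_j-\Psi_\alpha(\pi_j)|\to0$ in probability.*

*(iv) Uniformly over all probability weights supported in $W_L$, the resulting inclusion probabilities $\nu_j$ satisfy $\sum_j\nu_j(1-\nu_j)=O_P(H/\alpha)$.*

*If instead $\liminf L/H>1/2$, then $f(W_L)\to1$ in probability.*

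*Proof.* See Section S3.

When $L$ is proportional to $H$, the requirement $(k\log p)^3=o(nL^2)$ already follows from C1. In terms of the list size $K$, the power is $H/\log K$. For instance, a list with $\log K=H/3$ reports a probability of $0.75$ as about $0.96$.

**Remark 1.** Part (iv) applies to SVEN as implemented, provided $(k\log p)^3=o(n)$. Whenever the search finds the mode, the retained models lie in $W_{16}$. The reported total variance is then a fraction $O_P(H^{-1/2})$ of the exact one, whatever the temperatures and the length of the run.

Although $H$ is unknown, part (i) allows the power to be read from the window itself. Define
$$
\hat\alpha=\max\{1,\ \log|W_L|/(2L)\}.
$$

**Corollary 1.** *Assume C1–C4, let $L/H\to l\in(0,\infty)$ with $l\ne1/2$, and take $W=W_L$ and $\varepsilon=e^{-L}$.*

*(a) If $l>1/2$, then $f(W)\to1$ in probability and $P(|W|<\varepsilon^{-2})\to1$.*

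*(b) If $l<1/2$, then $f(W)\to0$ in probability and $P(|W|>\varepsilon^{-2})\to1$.*

*(c) In both cases, if $(k\log p)^3=o(n)$, then $\max_j|\Psi_{1/\hat\alpha}(\hat\pi_j)-\pi_j|\to0$ in probability.*

*Proof.* See Section S3.

Thus a complete window is adequate when it holds fewer than $\varepsilon^{-2}$ models. In case (b) its posterior mass is exponentially small in $H$, yet dividing the reported log odds by $\hat\alpha$ recovers every inclusion probability.

### 3.2 Sampled models

One might try to avoid the distortion by replacing optimization with sampling. Suppose that $M$ models are drawn independently from $f_{1/T}$, the posterior at temperature $T$, and that $W$ is the set of distinct draws. Let $\bar\pi_j$ be the expectation of $\hat\pi_j$ over the draws, given the data. Put
$$
x_1=\frac{T^3}{2(1+T)^2},\qquad x_2=\frac T2+\frac{T}{2(1+T)^2},\qquad x_3=\frac T2+\frac1{2T}.
$$

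**Theorem 3.** *Assume C1–C4, fix $0<T<1+\delta$, and let $(\log M)/H\to x\in(0,\infty)$. Then $\sum_j|\bar\pi_j-\pi_j^{(\alpha)}|=o_P(H)$, where*
$$
\alpha=\begin{cases}
(T-\sqrt{2xT})^{-1},&0<x\le x_1,\\
1+1/T,&x_1<x\le x_2,\\
\{T(2x-T)\}^{-1/2},&x_2<x\le x_3,\\
1,&x>x_3.
\end{cases}
$$

*Proof.* See Section S4.

For exact posterior draws, that is $T=1$, Theorems 1 and 3 give the following inflation factors for the log odds.

| $x=(\log M)/H$ | $(0,\,1/8]$ | $[1/8,\,5/8]$ | $[5/8,\,1]$ | $[1,\,\infty)$ |
|---|---|---|---|---|
| $\alpha$ | $1/(1-\sqrt{2x})$ | $2$ | $1/\sqrt{2x-1}$ | $1$ |

A longer run initially increases the bias, because the weights settle on ever more extreme draws. On the plateau the posterior is counted twice, once in finding a model and once in weighting it. The bias starts to fall when the models carrying the weight are being drawn repeatedly. Raising $T$ above one lowers the plateau but postpones the final recovery.

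### 3.3 Arbitrary designs

The constants above rely on C1–C4, but the appearance of powers of the posterior does not. Write $m_r=\sum_\gamma f(\gamma)^r$.

**Proposition 1.** *Let $f$ be any distribution on a finite set of models.*

*(a) For $\alpha>1$, draw $\gamma'$ from $f_\alpha$ and an independent standard exponential variable $V$. Put $L=\Delta(\gamma')+V/(\alpha-1)$ and $W=W_L$. Then $\mathrm E\hat\pi_j=\pi_j^{(\alpha)}$ for all $j$.*

*(b) If $W$ is the set of distinct models among $M$ independent draws from $f$, then for all $j$,*
$$
\mathrm E|\hat\pi_j-\pi_j^{(2)}|\le2\sqrt{\frac{m_3}{Mm_2^2}}+\frac{Mm_3}{m_2}.
$$

*Proof.* See Section S5.

Part (a) is the identity behind slice sampling (Neal, 2003). Under C1–C4, the bound in (b) tends to zero when $1/6<x<7/12$. In that range the squared posterior is seen in a single run, as well as on average.

**Remark 2.** García-Donato and Martínez-Beneito (2011) tabulate exact inclusion probabilities beside renormalized estimates from sampling without replacement. The exact values $0.164$, $0.096$, $0.195$, $0.200$ and $0.291$ are estimated as $0.022$, $0.01$, $0.032$, $0.025$ and $0.092$. The ratios of log odds all lie between $2.0$ and $2.7$. Other entries, such as $0.368$ estimated as $0.508$, do not follow this pattern. Their design and sampler are outside our assumptions, so the agreement is only suggestive.

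## 4 Conclusion

When many effects are near the selection threshold, renormalized weights estimate a power of the posterior. For the best models this power exceeds one until the window has width $H/2$, or equivalently until the list holds about $e^H$ models. Exact sampling limits the power to two, but does not remove the bias if the draws are then reweighted. In contrast, the visit frequencies of exact draws are unbiased for every $M$.

The closed forms are first order asymptotics for independent Gaussian predictors, and they concern complete lists or independent draws. For the SVEN chain itself we prove only the bound in Remark 1. The constants arise because the log odds of the borderline variables are locally uniformly distributed. Near duplicate predictors, or priors weak enough to make unimportant variables borderline, would change that distribution. The corresponding laws are not derived here.

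# Supplement

## S1 Preliminary results

By scale invariance, take $\sigma=1$. Let $N=n-1$, let $v_j=X_j/\sqrt n$, and let $\tilde\epsilon$ be the centered error. Put $\theta_j=0$ for $j\notin t$, and define
$$
\xi_j=\sqrt N\,v_j^\top\tilde\epsilon/\|\tilde\epsilon\|,\qquad z_j=\sqrt{2c}\,\theta_j+\xi_j,\qquad \ell_j=z_j^2/2-c.
$$

The $v_j$ are independent and uniform on the unit sphere of $1_n^\perp$. Hence the $\xi_j$ are identically distributed, mutually independent and independent of $\theta$. Their even moments are at most those of $\mathcal N(0,1)$, so
$$
\mathrm Ee^{b\xi_j^2/2}\le(1-b)^{-1/2},\qquad 0\le b<1.\tag{S1}
$$

Throughout, $C$ denotes a constant not depending on $n$ or $\gamma$, and
$$
\rho=k\{g(1)+g(-1)\}/c,\qquad h=H/2=\pi^2\rho/12,\qquad Q(\alpha)=\sum_\gamma e^{-\alpha\Delta(\gamma)}.
$$

**Lemma 1.** *There are nonrandom $e_n=C(k\log p)^{3/2}/\sqrt n$ and $\eta_n\to0$ such that, with probability tending to one, every $\gamma$ with $|\gamma|\le u_n$ satisfies*
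$$
\Big|\log\frac{f(\gamma)}{f(\emptyset)}-\sum_{j\in\gamma}\ell_j\Big|\le
\begin{cases}e_n,&|\gamma\setminus t|\le k,\\ \eta_n|\gamma\setminus t|\log p,&|\gamma\setminus t|>k.\end{cases}
$$

*Proof.* Put $d_m=\sqrt{m\log p/n}$, and let $v_U$ be the matrix with columns $v_j$, $j\in U$. For $m\le N$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Take $s^2=4m\log p$, sum over subsets, and normalize the columns. With probability tending to one,
$$
\|v_U^\top v_U-I\|_{\rm op}\le Cd_{|U|}\quad\text{for all }|U|\le2u_n.
$$
By (S1) and Chebyshev's inequality, we may also assume that $\max_j\xi_j^2\le8\log p$ and $|\|\tilde\epsilon\|^2/N-1|\le d_1$.

Fix $\gamma$ and let $m=|\gamma\cup t|$. Then $d_m\le d_{2u_n}\to0$. Since $\tilde y=\sqrt{2c}\,v_t\theta_t+\tilde\epsilon$ and the $\theta_j$ are bounded,
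$$
\|z_\gamma\|\le C\sqrt{m\log p},\qquad\|v_\gamma^\top\tilde y-z_\gamma\|\le Cd_m\sqrt{m\log p},
$$
$$
\|\tilde y\|^2=\|\tilde\epsilon\|^2+O(k\log p)=N\{1+O(d_m)\}.
$$
Also $\|A_\gamma/(n+\lambda)-I\|_{\rm op}\le Cd_m$ and $\lambda/n\le d_m$. It follows that
$$
\|\tilde y\|^2-R_\gamma=\|z_\gamma\|^2+O(d_m\,m\log p)=O(nd_m^2).
$$
Therefore
$$
-\frac N2\log\frac{R_\gamma}{\|\tilde y\|^2}=\frac{\|z_\gamma\|^2}2+O(d_m\,m\log p),
$$
$$
\log\big(\lambda^{|\gamma|/2}|A_\gamma|^{-1/2}\big)=-\frac{|\gamma|}2\log(1+n/\lambda)+O(md_m).
$$
By (1), the error in the lemma is at most $Cd_m\,m\log p$. In the first case $m\le2k$. In the second, $m\le2|\gamma\setminus t|$, and we take $\eta_n=2Cd_{2u_n}$. ∎

Fix $b_0\in(1/(1+\delta),1)$. For $j\notin t$, put $\ell_j'=\ell_j+\eta_n\log p$, and let $\zeta=\sum_{j\notin t}e^{b_0\ell_j'}$. By (S1) and C2,
$$
\mathrm E\zeta\le Cp^{1-b_0(1+\delta-\eta_n)}\to0.
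$$
From now on we work on the event that Lemma 1 holds and $\zeta<1$. On this event every $\ell_j'$ is negative, $\sum_{j\notin t}e^{\alpha\ell'_j}\le\zeta$ for $\alpha\ge b_0$, and
$$
\log\frac{f(\gamma)}{f(\emptyset)}\le\sum_{j\in\gamma\cap t}\ell_j+\sum_{j\in\gamma\setminus t}\ell_j'+e_n.\tag{S2}
$$

Call a nonrandom sequence $\alpha$ *admissible* if $\liminf\alpha>b_0$, $h/\alpha\to\infty$ and $\alpha^2e_n=o(h)$. By C1, $e_n=o(h)$, so every bounded sequence with $\liminf\alpha>b_0$ is admissible.

**Lemma 2.** *Let $\alpha$ be admissible, and let $G$ be measurable with $|G(u)|\le Ce^{-|u|}$. Then*
$$
\sum_{j\in t}G(\alpha\ell_j)=\frac{\rho}{2\alpha}\Big\{\int_{\mathbb R}G(u)\,du+o_P(1)\Big\}.
$$

*Proof.* For $|u|\le c/2$, put $s=\sqrt{2c+2u}$. The density of $\ell_j$ at $u$ is
$$
q(u)=\frac1{s\sqrt{2c}}\,\mathrm E\Big\{g\Big(\frac{s-\xi_j}{\sqrt{2c}}\Big)+g\Big(\frac{-s-\xi_j}{\sqrt{2c}}\Big)\Big\}\le\frac Cc.
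$$
Since $c\to\infty$ and $\xi_j$ is tight, $2c\,q(u/\alpha)\to g(1)+g(-1)$ for each fixed $u$.

Values with $|\ell_j|>c/2$ contribute $O(ke^{-\alpha c/2})=o(\rho/\alpha)$ to the mean of the sum. By dominated convergence, that mean is $(\rho/2\alpha)\{\int G+o(1)\}$. The terms are independent, and the same calculation for $G^2$ bounds the variance by $O(\rho/\alpha)$. Chebyshev's inequality completes the proof. ∎

**Lemma 3.** *For admissible $\alpha$ and fixed $\eta\in(0,1)$,*

*(a) $\log Q(\alpha)=\{1+o_P(1)\}h/\alpha$;*

*(b) $f_\alpha(|\alpha^2\Delta/h-1|>\eta)\to0$ in probability;*

*(c) $\log|W_{h/\alpha^2}|=\{2+o_P(1)\}h/\alpha$.*

*Proof.* All subsets of $t$ are allowed by C4. By Lemma 1 and (S2), $\log\{f(\hat\gamma)/f(\emptyset)\}$ is within $e_n$ of $\sum_{j\in t}\max(\ell_j,0)$. Sum over subsets of $t$ for a lower bound on $Q(\alpha)$, and use (S2) for an upper bound. This gives
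$$
\Big|\log Q(\alpha)-\sum_{j\in t}\log(1+e^{-\alpha|\ell_j|})\Big|\le2\alpha e_n+\zeta.
$$
Part (a) now follows from Lemma 2, because $\int\log(1+e^{-|u|})\,du=\pi^2/6$.

For small fixed $s>0$, the sequences $(1\pm s)\alpha$ are admissible. By Markov's inequality and (a),
$$
f_\alpha\{\Delta>(1+\eta)h/\alpha^2\}\le e^{-s(1+\eta)h/\alpha}\frac{Q((1-s)\alpha)}{Q(\alpha)}
=\exp\Big[\frac h\alpha\Big\{\frac s{1-s}-s(1+\eta)+o_P(1)\Big\}\Big].
$$
For the lower tail, the expression in braces is $s(1-\eta)-s/(1+s)+o_P(1)$. Both limits are negative for small $s$, which proves (b).

For (c), the upper bound follows from $|W_{h/\alpha^2}|\le e^{h/\alpha}Q(\alpha)$. For the lower bound, let $\alpha'=\alpha\sqrt{1+\eta}$. The models with $|\alpha'^2\Delta/h-1|\le\eta$ belong to $W_{h/\alpha^2}$. Their total $f_{\alpha'}$ mass tends to one, and each has mass at most $e^{-(1-\eta)h/\alpha'}/Q(\alpha')$. There are therefore at least $\exp[\{2-\eta-o_P(1)\}h/\alpha']$ of them. Let $\eta\downarrow0$. ∎

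Define $\mu_j^{(\alpha)}=1/(1+e^{-\alpha\ell_j})$ for $j\in t$, and $\mu_j^{(\alpha)}=0$ otherwise. For admissible $\alpha$, Lemma 2 gives
$$
\sum_j\mu_j^{(\alpha)}(1-\mu_j^{(\alpha)})=\{1+o_P(1)\}\frac{\rho}{2\alpha}=\{1+o_P(1)\}\frac{3H}{\pi^2\alpha}.\tag{S3}
$$

**Lemma 4.** *Let $\alpha$ be admissible, and let $\nu$ be any distribution on the allowed models, with inclusion probabilities $\nu_j$. For $0<\eta\le1$ and all large $n$,*
$$
\sum_j|\nu_j-\mu_j^{(\alpha)}|\le\frac{\mathrm{KL}(\nu\|f_\alpha)+2\alpha e_n+3\zeta}{\eta}+\eta\sum_j\mu_j^{(\alpha)}(1-\mu_j^{(\alpha)}).
$$
*In particular, if $\mathrm{KL}(\nu\|f_\alpha)=o_P(h/\alpha)$, then $\sum_j|\nu_j-\mu_j^{(\alpha)}|$ and $\sum_j|\nu_j-\pi_j^{(\alpha)}|$ are both $o_P(h/\alpha)$.*

*Proof.* Write $\mu_j=\mu_j^{(\alpha)}$ and $S(\gamma)=\sum_j\operatorname{sign}(\nu_j-\mu_j)(\gamma_j-\mu_j)$. Jensen's inequality gives
$$
\eta\sum_j|\nu_j-\mu_j|=\eta\,\mathrm E_\nu S\le\mathrm{KL}(\nu\|f_\alpha)+\log\mathrm E_{f_\alpha}e^{\eta S}.
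$$
Bound the numerator of the last expectation by (S2), and its denominator by Lemma 1 on subsets of $t$. Both bounds factor over the variables. A variable in $t$ contributes a centered Bernoulli moment generating function, which is at most $1+\eta^2\mu_j(1-\mu_j)$. Any other variable contributes at most $1+e^{1+\alpha\ell'_j}$. Hence
$$
\log\mathrm E_{f_\alpha}e^{\eta S}\le2\alpha e_n+\eta^2\sum_j\mu_j(1-\mu_j)+3\zeta,
$$
which proves the inequality. For the last assertion, apply it to both $\nu$ and $f_\alpha$, use (S3), and let $\eta\downarrow0$ after $n\to\infty$. ∎

## S2 Proof of Theorem 1

We have $-\log f(\hat\gamma)=\log Q(1)$, which is $\{1+o_P(1)\}h$ by Lemma 3(a).

The entropy equals $\log Q(1)-(\log Q)'(1)$. Since $\log Q$ is convex, its derivative at one lies between its left and right difference quotients. Lemma 3(a) therefore gives $(\log Q)'(1)/h\to-1$ in probability, and the entropy is $\{2+o_P(1)\}h$.

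Lemma 4 with $\nu=f_\alpha$ gives $\sum_j|\pi_j^{(\alpha)}-\mu_j^{(\alpha)}|=o_P(h)$ for bounded $\alpha\ge1$. The case $\alpha=1$, together with (S3), proves the third limit.

Finally, $\Psi_\alpha(\mu_j^{(1)})=\mu_j^{(\alpha)}$, and for $\alpha\ge1$,
$$
\Psi_\alpha'(u)=\alpha\,\frac{\Psi_\alpha(u)\{1-\Psi_\alpha(u)\}}{u(1-u)}\le\alpha.
$$
The last assertion follows from the triangle inequality. ∎

## S3 Proofs of Theorem 2 and Corollary 1

The sequence $\alpha=\sqrt{h/L}$ is admissible because $e_n=o(L)$. Put $s=h/\alpha=\alpha L=\sqrt{hL}$, and let $Q_W=\sum_{\gamma\in W}e^{-\Delta(\gamma)}$.

### S3.1 Size and mass

Lemma 3(c) gives $\log|W_L|=\{2+o_P(1)\}s$. For small fixed $\eta>0$, it also shows that $W_{(1+\eta)L}$ has more than $e^{2s}$ members with probability tending to one. So for either choice of $W$,
$$
\log|W|=\{2+o_P(1)\}s,\qquad L':=\max\{L,\max_{\gamma\in W}\Delta(\gamma)\}=\{1+o_P(1)\}L.
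$$
Moreover,
$$
|W|e^{-L'}\le Q_W\le e^{(\alpha-1)L'}Q(\alpha).\tag{S4}
$$
Both bounds have logarithm $2s-L+o_P(s)$. Since $f(W)=Q_W/Q(1)$, part (i) follows. The final sentence of the theorem is Lemma 3(b) with $\alpha=1$.

### S3.2 Total error

Let $\nu(\gamma)=e^{-\Delta(\gamma)}/Q_W$ on $W$. By (S4), for $\gamma\in W$,
$$
\log\frac{\nu(\gamma)}{f_\alpha(\gamma)}=(\alpha-1)\Delta(\gamma)+\log\frac{Q(\alpha)}{Q_W}\le\alpha L'+\log Q(\alpha)-\log|W|=o_P(s).
$$
Lemma 4, (S3) and Theorem 1 now give (ii), because $u(1-u)$ is 1-Lipschitz on $[0,1]$.

Any distribution $\nu$ supported in $W_L$ has $\mathrm{KL}(\nu\|f_\alpha)\le\alpha L+\log Q(\alpha)=O_P(s)$. Lemma 4 with $\eta=1$ and (S3) give (iv).

### S3.3 Uniform error

Under the assumptions of (iii), $e_n\to0$. By Lemma 1 and (S2), the posterior probability of $\gamma\not\subset t$ is at most $e^{2e_n}(e^\zeta-1)$. Conditionally on $\gamma\subset t$, the posterior is within a factor $e^{\pm2e_n}$ of the product measure with means $\mu_j^{(1)}$. Hence $\max_j|\pi_j-\mu_j^{(1)}|=o_P(1)$. It remains to show that $\max_j|\hat\pi_j-\mu_j^{(\alpha)}|=o_P(1)$.

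Since $\zeta=o_P(1)$, we have $\max_{j\notin t}\ell_j'\to-\infty$ in probability. With probability tending to one, (S2) therefore implies
$$
|\gamma\setminus t|\le L'+2e_n\le k\quad\text{for all }\gamma\in W.
$$

Suppose $i\in t$ and $\ell_i>\ell_j+2e_n$. If $\gamma\in W$ contains $j$ but not $i$, then replacing $j$ by $i$ strictly increases $f$, by Lemma 1. The new model thus belongs to $W$. This replacement is injective, so
$$
\hat\pi_i\ge\hat\pi_j.\tag{S5}
$$

Fix a large $B$ and divide $[-B,B]$ into intervals of a small length $\eta$. By Lemma 2, each interval contains a number of order $h$ of the values $\ell_i$, $i\in t$. By Section S3.2 and Lemma 4, $\sum_j|\hat\pi_j-\mu_j^{(\alpha)}|=o_P(h)$. Each interval therefore contains a representative $\ell_i$ with $|\hat\pi_i-\mu_i^{(\alpha)}|=o_P(1)$.

For $j\in t$ with $|\ell_j|<B-2\eta$, (S5) places $\hat\pi_j$ between the estimates for the representatives two intervals below and above. For the remaining variables, including those outside $t$, one such comparison and the bounds $0\le\hat\pi_j\le1$ suffice. Since $\alpha\ge1$ is bounded,
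$$
\max_j|\hat\pi_j-\mu_j^{(\alpha)}|\le C(\eta+e^{-B})+o_P(1).
$$
Letting $\eta\downarrow0$ and $B\to\infty$ proves (iii). ∎

### S3.4 Proof of Corollary 1

If $l<1/2$, Theorem 2(i) gives $f(W)\to0$ and $\hat\alpha\to(2l)^{-1/2}>1$ in probability, which proves (b). Part (c) follows in this case from Theorem 2(iii), the identity $\Psi_{1/\alpha}\circ\Psi_\alpha=\mathrm{id}$, and uniform continuity of $(u,a)\mapsto\Psi_{1/a}(u)$ on $[0,1]\times[1,C]$.

If $l>1/2$, then $f(W)\to1$ in probability. With probability tending to one, $\log|W|\le L+\log Q(1)<2L$, so that $\hat\alpha=1$. Since $|\hat\pi_j-\pi_j|\le1-f(W)$, parts (a) and (c) follow. ∎

## S4 Proof of Theorem 3

Choose $b_0<1/T$, which is possible because $T<1+\delta$. Expectations in this section are over the draws, given the data. Let $\nu$ be the renormalized distribution on $W$, and let $\bar\nu=\mathrm E\nu$. The inclusion probabilities of $\bar\nu$ are the $\bar\pi_j$. By Lemma 4, it suffices to show that $\mathrm{KL}(\bar\nu\|f_\alpha)=o_P(h)$.

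### S4.1 An upper bound on the divergence

Write $\alpha=a+r/T$ with $0<a\le1$ and $0\le r\le1$, and put $\phi=\log(\bar\nu/f_\alpha)$. By Jensen's inequality and subadditivity of $u\mapsto u^a$,
$$
\sum_\gamma\nu(\gamma)\phi(\gamma)\le a\log\sum_\gamma\nu(\gamma)e^{\phi(\gamma)/a}\le\log\sum_{\gamma\in W}e^{-a\Delta(\gamma)+\phi(\gamma)}-a\log Q_W.
$$
The left side has expectation $\mathrm{KL}(\bar\nu\|f_\alpha)$. We also have
$$
P(\gamma\in W)\le\min\{1,Mf_{1/T}(\gamma)\}\le\{M/Q(1/T)\}^re^{-r\Delta(\gamma)/T}
$$
and $\sum_\gamma e^{-\alpha\Delta(\gamma)+\phi(\gamma)}=Q(\alpha)$. Take expectations, apply Jensen's inequality again, and use Lemma 3(a) and $\log M=\{2x+o(1)\}h$. This gives
$$
\mathrm{KL}(\bar\nu\|f_\alpha)\le h\{r(2x-T)+1/\alpha\}-a\,\mathrm E\log Q_W+o_P(h).\tag{S6}
$$

### S4.2 A lower bound on the discovered mass

Fix $b>b_0$ and let $J=|W\cap W_{h/b^2}|$. A model $\gamma$ is discovered with probability at least $\frac12\min\{1,Mf_{1/T}(\gamma)\}$. By Lemma 3,
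$$
\log\mathrm EJ\ge h\kappa(b)-o_P(h),\qquad \kappa(b)=\frac2b+\min\Big\{0,\ 2x-T-\frac1{Tb^2}\Big\}.
$$

Discovery indicators of distinct models are negatively correlated, because $(1-u-u')^M\le(1-u)^M(1-u')^M$. Hence $\operatorname{Var}J\le\mathrm EJ$. If $\kappa(b)>0$, then with conditional probability $1-o_P(1)$,
$$
Q_W\ge\tfrac12e^{-h/b^2}\,\mathrm EJ.
$$

On the complementary event we use $\log Q_W\ge-\Delta_1$, where $\Delta_1$ is the value of $\Delta$ at the first draw. For small fixed $s>0$,
$$
\log\mathrm Ee^{s\Delta_1}=\log\{Q(1/T-s)/Q(1/T)\}=O_P(h).
$$
Integrating the resulting tail bound gives $\mathrm E\Delta_1^2=O_P(h^2)$. By the Cauchy–Schwarz inequality, the complementary event costs only $o_P(h)$. Thus $\mathrm E\log Q_W\ge h\{\kappa(b)-b^{-2}\}-o_P(h)$. Whenever $\kappa(b)>0$, (S6) becomes
$$
h^{-1}\mathrm{KL}(\bar\nu\|f_\alpha)\le D+o_P(1),\qquad D=r(2x-T)+\frac1\alpha-a\Big\{\kappa(b)-\frac1{b^2}\Big\}.
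$$

### S4.3 The four ranges

*Case 1: $0<x\le x_1$.* Take $r=1$ and $a=\alpha-1/T\in(0,1]$. Here $2x=(T-1/\alpha)^2/T$. The function
$$
\kappa(b)=\min\{2/b,\ 2x-(T-1/b)^2/T\}
$$
is positive for $1/T\le b<\alpha$, and it tends to zero as $b\uparrow\alpha$. In that limit, $D\to2x-(T-1/\alpha)^2/T=0$.

*Case 2: $x_1<x\le x_2$.* Take $a=r=1$ and $b=\alpha=1+1/T$. Then $\kappa(b)=2/\alpha+2x-T-1/(T\alpha^2)=2(x-x_1)>0$, and
$$
D=-1/\alpha+(1+1/T)/\alpha^2=0.
$$

*Case 3: $x_2<x\le x_3$.* Take $a=1$, $r=T(\alpha-1)\in[0,1)$ and $b=\alpha$. Then $2x-T=1/(T\alpha^2)$ and $\kappa(b)=2/\alpha$, so
$$
D=(\alpha-1)/\alpha^2-1/\alpha+1/\alpha^2=0.
$$

*Case 4: $x>x_3$.* Take $a=b=\alpha=1$ and $r=0$. Then $\kappa(b)=2$ and $D=0$.

In every case $\mathrm{KL}(\bar\nu\|f_\alpha)=o_P(h)$, as required. ∎

## S5 Proof of Proposition 1

For (a), the joint density of $(\gamma',L)$ is proportional to
$$
e^{-\Delta(\gamma')}\,\mathbb I\{\Delta(\gamma')\le L\}\,e^{-(\alpha-1)L}.
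$$
Given $L$, the model $\gamma'$ therefore has the renormalized distribution on $W_L$. Hence $\mathrm E\hat\pi_j=\mathrm E\gamma_j'=\pi_j^{(\alpha)}$.

For (b), denote the draws by $\gamma^1,\dots,\gamma^M$. For a set of models $B$, put
$$
S_B=\sum_{i=1}^Mf(\gamma^i)\,\mathbb I(\gamma^i\in B).
$$
Then $\mathrm ES_B=Mm_2f_2(B)$ and $\operatorname{Var}S_B\le Mm_3$. Also
$$
0\le S_B-f(W\cap B)\le\sum_{i<i'}f(\gamma^i)\,\mathbb I(\gamma^i=\gamma^{i'}),
$$
and the right side has mean at most $M^2m_3/2$. Consequently,
$$
\mathrm E\Big|\frac{f(W\cap B)}{Mm_2}-f_2(B)\Big|\le\sqrt{\frac{m_3}{Mm_2^2}}+\frac{Mm_3}{2m_2}.\tag{S7}
$$
Take $B=\{\gamma:\gamma_j=1\}$. Since $0\le\hat\pi_j\le1$,
$$
|\hat\pi_j-\pi_j^{(2)}|\le\Big|\frac{f(W\cap B)}{Mm_2}-f_2(B)\Big|+\Big|\frac{f(W)}{Mm_2}-1\Big|.
$$
Applying (S7) to $B$ and to the whole model space proves (b). ∎

Under C1–C4, Lemma 3(a) gives $\log m_r=h(1/r-r)+o_P(h)$ for $r=2,3$. The two terms in Proposition 1(b) then have logarithms $h(1/6-x)+o_P(h)$ and $h(2x-7/6)+o_P(h)$. This yields the range $1/6<x<7/12$ stated in Section 3.3.
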